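\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\setlist{noitemsep,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\vec}{\mathbf}
\allowdisplaybreaks

\title{Generalized Topic Modeling with Short Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized topic model of Blum and Haghtalab, a document is a pair of paragraphs, given as vectors in $\R^n$, that share one mixture over $k$ topics. The model can be learned from $O(n)$ unlabeled documents. The accompanying $\Omega(n)$ lower bound uses very long vectors, and Blum and Haghtalab asked whether it can be circumvented when the samples have length $\poly(k)$.

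We answer this question. Short samples do not help in recovering the topic vectors. They do help in classifying new documents, and we determine by how much. Suppose that samples have length at most $M$, and that the difference between the two paragraphs has bounded kurtosis and a second moment matrix whose average eigenvalue is at most $\kappa$ times its least nonzero one. Then the number of documents needed to predict topic weights within $\epsilon$ is
\[
\Theta\left(n\cdot\min\left\{1,\ \kappa\,\frac{\log^2(M/\epsilon)}{\log^2 n}\right\}\right).
\]
In particular, it is $\Theta(n/\log^2 n)$ when the other parameters are constant. The upper bound is attained in polynomial time, and the lower bound holds for truncated Gaussian differences. Without the bound on the kurtosis, or without the bound on $\kappa$, a linear number of documents is again necessary.
\end{abstract}

\section{Introduction}

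\citet{BH16} introduced a topic model in which words need not be drawn independently. A paragraph is a feature vector $\vec x\in\R^n$, its weight on topic $i$ is $\vec v_i\cdot\vec x$ for an unknown vector $\vec v_i$, and the two paragraphs of a document have the same weights. As in co-training \citep{BM98}, the agreement between two views takes the place of labels. The difference between the paragraphs of a document is orthogonal to every $\vec v_i$. So, once the observed differences span $n-k$ dimensions, the learner knows the span of the topic vectors and can find the pure documents as the corners of the projected data.

This takes about $n$ documents, and the number of features can be far larger than the number of topics. \citet[Section 5.1]{BH16} prove that $\Omega(n)$ documents are needed to recover the $\vec v_i$. Their construction uses unit topic vectors and paragraphs of length about $\sqrt{n/k}$. In a closing remark they ask whether a natural assumption, such as a $\poly(k)$ bound on the length of the samples, would circumvent the bound. Supervised learning gives good reason to hope so, since there a bound on the lengths of the examples and of the predictor removes the dependence on dimension entirely.

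We show that the answer depends on the goal. Recovering the topic vectors takes $\Omega(n)$ documents even when samples have constant length and the differences are nearly isotropic (Theorem~\ref{thm:vectors}). The purpose of the model, however, is to classify new documents, and this can be done with $o(n)$ documents. For well-conditioned differences of bounded kurtosis, samples of length $\poly(k)$, and constant accuracy, the sample complexity is
\[
\Theta\left(n\,\frac{\log^2 k}{\log^2 n}\right)
\]
for all $k$ up to a fixed power of $n$. Corollary~\ref{cor:main} gives the tight dependence on the length, the accuracy and the conditioning together. Thus an accurate classifier can be learned while the observed differences span a vanishing fraction of the irrelevant directions. On the other hand, $\poly(k)$ documents are not enough, and neither are $n^{0.99}$.

Our algorithm rests on the fact that classification requires only the inner products between projected paragraphs. Ridge regression on the observed differences removes a small part of the irrelevant component of a paragraph. We reweight the differences so that this small effect is measured with polynomially small error, and we then extrapolate from $\Theta(\log n)$ levels of regularization to the exact projection. For the lower bound, we connect a feature to the topics through a chain of $\Theta(\log n)$ correlated hidden directions. We show that the data do not reveal which of two features lies at the end of the chain.

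\section{Preliminaries}\label{sec:model}

We work in the noise-free linear model of \citet{BH16}. There are linearly independent \emph{topic vectors} $\vec v_1,\dots,\vec v_k\in\R^n$, with $k<n$, and we write $\vec w(\vec x)=(\vec v_1\cdot\vec x,\dots,\vec v_k\cdot\vec x)$. Documents $(\vec x^1,\vec x^2)$ are drawn i.i.d.\ from an unknown distribution under which $\vec w(\vec x^1)=\vec w(\vec x^2)$ is always a probability vector. A document is \emph{pure} if this vector is a standard basis vector. Let $P$ be the orthogonal projection on $\spn\{\vec v_1,\dots,\vec v_k\}$, and let $\vec a_1,\dots,\vec a_k$ be the basis of this space that is dual to the $\vec v_i$. Then $P\vec x=\sum_i w_i(\vec x)\vec a_i$.

We call $\vec d=\vec x^1-\vec x^2$ the \emph{difference} of a document and let $\Sigma=\E[\vec d\vec d^\top]$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and consider four assumptions.
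\begin{enumerate}[label=(A\arabic*)]
\item \emph{Pure documents.} For each $i$, a document is purely of topic $i$ with probability at least $\xi$.
\item \emph{Short samples.} $\|\vec v_i\|\le1$ for all $i$, and every paragraph has $\|\vec x\|\le M$.
\item \emph{Conditioning.} The $(n-k)^{th}$ largest eigenvalue of $\Sigma$ is at least $\delta_0>0$, and $\tr\Sigma\le\kappa n\delta_0$, where $\kappa\ge1$.
\item \emph{Kurtosis.} $\E(\vec u\cdot\vec d)^4\le H\,(\E(\vec u\cdot\vec d)^2)^2$ for all $\vec u\in\R^n$.
\end{enumerate}
The parameters $\xi$, $M$ and $\delta_0$ appear in \citet{BH16}. The condition $\|\vec v_i\|\le1$ fixes the scale on which length is measured, and it forces $M\ge1$. By (A3), the nullspace of $\Sigma$ is exactly the span of the topic vectors. Note that $\kappa$ controls only the average eigenvalue, so the largest one may be of order $n\delta_0$ even for constant $\kappa$. Centered Gaussian differences satisfy (A4) with $H=3$. We assume no independence between features, between views, or between the difference and the topic weights.

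An algorithm \emph{$(\epsilon,\delta)$-learns the classifier} if it outputs a function $\hat{\vec w}:\R^n\to\R^k$ such that
\[
\|\hat{\vec w}(\vec x^1)-\vec w(\vec x^1)\|_\infty\le\epsilon
\]
with probability at least $1-\delta$ over the training set and a fresh document. The inequality is required after a relabeling of the topics that does not depend on the fresh document. We take $\epsilon\le1/5$ throughout. The algorithm is given $k$ and the parameters in (A1)--(A4). Running times count arithmetic operations, and we treat eigendecompositions and convex quadratic programs as solved exactly.

\subsection*{Relation to Estimation from Sublinear Samples}

The closest earlier work is that of \citet{KV18}, who extend a result of \citet{Dic14} and estimate the noise variance of a linear regression with unknown covariance from $o(n)$ samples. They combine unbiased moment estimates with polynomial approximation, for data that are linear images of vectors with i.i.d.\ coordinates. Their approximation error depends on the largest eigenvalue, their stochastic error at degree $L$ carries a factor $L^{O(L)}$, and their sublinear lower bounds contain an unspecified function of the accuracy. Our problem calls for degree $\Theta(\log n)$, with losses that are only exponential in the degree, in both the upper and the lower bound. We also have no useful bound on the largest eigenvalue.

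A logarithmic saving is familiar from estimating the support size of a distribution, which takes $\Theta(n/\log n)$ samples \citep{VV11,WY19}. We take the idea of Chebyshev extrapolation from \citet{WY19} and \citet{KV18}.

The bias of an inverted sample covariance matrix was studied by \citet{DLDM21}. \citet{NLLM25} correct it by giving each sample a weight that depends on its leverage score in the population. These are the ideal weights of Section~\ref{sec:debias}. Their guarantee takes the scores, or approximations to them, as input, and it oversamples by a logarithmic factor. We need neither. Our weights are computed from the sample by a leave-one-out fixed point, similar in form to the cavity equations of \citet{OW01}. Finally, our corner test is that of \citet{AGKM12} and \citet{BH16}, and our chain resembles the tridiagonal quadratics used in lower bounds for first-order optimization \citep{Nes04}.

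\section{An Easier Case with Approximate Inner Products}\label{sec:easy}

In this section we suppose that the learner is handed a weak substitute for $P$, and we show that this is enough for classification. Section~\ref{sec:upper} constructs the substitute from data.

\medskip
\noindent\textbf{The Setting:}~
We call a random symmetric matrix $\hat P$ an \emph{$(\eta,\tau)$-approximate projection} if there is a fixed matrix $P'$ with $P\preceq P'\preceq P+\eta I$ such that
\[
\E\,|\vec x^\top(\hat P-P')\vec x'|\le\tau\qquad\text{for all fixed unit vectors }\vec x,\vec x'.
\]
Such a matrix can be far from $P$ in spectral norm. We assume that the learner has one that is independent of the documents used in this section, where
\begin{equation}\label{eq:params}
\rho=\frac{\epsilon}{10},\qquad \theta=\frac{\rho}{10M},\qquad \eta=\frac{\theta^2}{8M^2},\qquad m_2=\left\lceil\frac1\xi\ln\frac{2k}{\delta}\right\rceil,\qquad \tau=\frac{\eta\delta}{2(m_2+1)^2}.
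\end{equation}

\noindent\textbf{Algorithm and Analysis:}~
To \emph{embed} a list of paragraphs $(\vec x_a)$, form the matrix with entries $\vec x_a^\top\hat P\vec x_b$, replace its negative eigenvalues by zero, and take vectors $(\vec z_a)$ whose Gram matrix is the result. Algorithm~\ref{alg:easy} uses these vectors in place of the projections $P\vec x_a$.

\begin{algorithm}[ht]
\caption{\textsc{Classification from an Approximate Projection}}\label{alg:easy}
\textbf{Input:} $\hat P$, and the first paragraphs $\vec x_1,\dots,\vec x_{m_2}$ of $m_2$ documents.
\begin{enumerate}
\item Embed the paragraphs. Call $\vec x_a$ a \emph{corner} if $\vec z_a$ is at distance more than $\theta$ from the convex hull of $\{\vec z_b:\|\vec z_b-\vec z_a\|\ge\rho\}$. The distance to the empty set is infinite.
\item Let $\vec b_1,\vec b_2,\dots$ be a maximal set of corners whose embeddings are pairwise more than $1/2$ apart.
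\end{enumerate}
\textbf{Output:} The following classifier. Given $\vec x$, embed the list $(\vec x,\vec b_1,\dots,\vec b_k)$ as $(\vec z,\vec z_1,\dots,\vec z_k)$, and return a probability vector $\hat{\vec w}$ that minimizes $\|\vec z-\sum_i\hat w_i\vec z_i\|$.
\end{algorithm}

\begin{lemma}\label{lem:dist}
Let $\vec x_0$ be the paragraph to be classified. With probability at least $1-\delta$, every topic has a pure paragraph among $\vec x_1,\dots,\vec x_{m_2}$, and the following holds for every sublist of $\vec x_0,\dots,\vec x_{m_2}$. The distance between any two convex combinations of its embedded vectors is within $\theta$ of the distance between the same combinations of the $P\vec x_a$.
\end{lemma}
\begin{proof}
Some topic lacks a pure paragraph with probability at most $k(1-\xi)^{m_2}\le\delta/2$. By Markov's inequality, $\sum_{a,b}|\vec x_a^\top(\hat P-P')\vec x_b|\le\eta M^2$ with probability at least $1-\delta/2$. The matrix $(\vec x_a^\top P'\vec x_b)$ is positive semidefinite, and projection on the positive semidefinite cone does not increase Frobenius distances. Hence $|\vec z_a\cdot\vec z_b-P\vec x_a\cdot P\vec x_b|\le2\eta M^2$ in every sublist. For coefficients with $\sum_a|\beta_a|\le2$, the squared norms of $\sum_a\beta_a\vec z_a$ and $\sum_a\beta_aP\vec x_a$ therefore differ by at most $8\eta M^2=\theta^2$.
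\end{proof}

\begin{lemma}\label{lem:corners}
On the event of Lemma~\ref{lem:dist}, Step 2 selects exactly $k$ paragraphs, and after relabeling $\|P\vec b_i-\vec a_i\|\le\rho+\theta$ for all $i$.
\end{lemma}
\begin{proof}
Each $\vec a_i$ is the projection of a pure paragraph, so $\|\vec a_i\|\le M$. Let $\vec x_a$ be purely of topic $i$. If $\|\vec z_b-\vec z_a\|\ge\rho$, then
\[
\rho-\theta\le\|P\vec x_b-\vec a_i\|\le2M(1-w_i(\vec x_b)),
\]
and so $\vec v_i\cdot(\vec a_i-P\vec x_b)\ge4\theta$. Since $\|\vec v_i\|\le1$, every convex combination of these points $P\vec x_b$ is at distance at least $4\theta$ from $\vec a_i$. Thus $\vec x_a$ is a corner.

Conversely, suppose $\vec z_a$ is at distance at least $\rho$ from the embeddings of all pure paragraphs. Since $P\vec x_a$ is a convex combination of their projections, $\vec x_a$ is not a corner. So every corner projects to within $\rho+\theta$ of some $\vec a_i$. Finally, $\|\vec a_i-\vec a_j\|\ge\vec v_i\cdot(\vec a_i-\vec a_j)=1$ for $i\ne j$, and $2\rho+3\theta<1/2$. Hence two corners have embeddings more than $1/2$ apart exactly when they are close to different $\vec a_i$.
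\end{proof}

On the same event, the true weights $\vec w=\vec w(\vec x_0)$ achieve value at most $\rho+2\theta$ in the final minimization. Therefore $\|P\vec x_0-\sum_i\hat w_iP\vec b_i\|\le\rho+3\theta$, and $\|\sum_i(w_i-\hat w_i)\vec a_i\|\le2\rho+4\theta\le\epsilon$. Taking the inner product with each $\vec v_i$ proves the next theorem.

\begin{theorem}[Approximate Projection]\label{thm:easy}
Assume (A1) and (A2). Given an $(\eta,\tau)$-approximate projection with the parameters in~\eqref{eq:params}, Algorithm~\ref{alg:easy} $(\epsilon,\delta)$-learns the classifier from $m_2$ documents.
\end{theorem}

\section{Learning the Inner Products}\label{sec:upper}

\noindent\textbf{The Setting:}~
The learner now receives only unlabeled documents, from a model that satisfies (A1)--(A4).

\medskip
\noindent\textbf{Algorithm and Results:}~
The resolvent $(I+t\Sigma)^{-1}$ tends to $P$ as $t\to\infty$. If differences are scaled to have length at most one, it is guaranteed to be close to $P$ only when $t$ is at least of order $\kappa n$. We show that $m$ documents suffice to estimate its bilinear forms for $t$ up to order $m$. We then cover the remaining distance by extrapolation.

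The first step uses the following estimator. Given $\vec y_1,\dots,\vec y_m$ with $\|\vec y_i\|^2\le1/8$, and $\vec s\in[7/8,1]^m$, define
\[
R(\vec s)=\Big(I+\sum_{i=1}^m\frac{\vec y_i\vec y_i^\top}{s_i}\Big)^{-1},\qquad \Psi_i(\vec s)=1-\vec y_i^\top R_{-i}(\vec s)\,\vec y_i,
\]
where $R_{-i}$ is defined as $R$ with the $i^{th}$ term left out. The map $\Psi$ sends $[7/8,1]^m$ to itself. Let $\hat{\vec s}$ be the result of applying it $\lceil\log_2m\rceil$ times to the all-ones vector. We call $\hat R=R(\hat{\vec s})$ the \emph{debiased resolvent} of $\vec y_1,\dots,\vec y_m$.

\begin{algorithm}[ht]
\caption{\textsc{Algorithm for Generalized Topic Models --- Short Samples}}\label{alg:main}
\textbf{Input:} $m_1+m_2$ documents, where $m_1=\lceil CK\ln^2(4/\eta)/\ln^2n+(H/\tau)^C\rceil$, $K=4H\kappa n$, $C$ is a large constant, and $\eta,\tau,m_2$ are as in~\eqref{eq:params}.\\
\textbf{Phase 1:}
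\begin{enumerate}
\item For $i\le m_1$, let $\tilde{\vec d}_i=\vec d_i/\sqrt{2H\kappa n\delta_0}$ if this vector has length at most $1$, and $\tilde{\vec d}_i=\vec 0$ otherwise.
\item Let $L=\lfloor(\ln m_1)/48\rfloor$. For $j\in[L]$, let $\hat R_j$ be the debiased resolvent of the vectors $\sqrt{j/(8L)}\;\tilde{\vec d}_i$.
\item Let $\hat P=c_0I+\sum_{j=1}^Lc_j\hat R_j$, with the coefficients of Lemma~\ref{lem:extra} for $\gamma=\min\{1,m_1/(8K)\}$.
\end{enumerate}
\textbf{Phase 2:} Run Algorithm~\ref{alg:easy} with $\hat P$ on the other $m_2$ documents.\\
\textbf{Output:} The resulting classifier.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under (A1)--(A4), Algorithm~\ref{alg:main} $(\epsilon,\delta)$-learns the classifier from
\[
m=O\left(H\kappa\,n\,\frac{\log^2(M/\epsilon)}{\log^2n}\right)+\left(\frac{HM}{\epsilon\xi\delta}\right)^{O(1)}
\]
documents, in time polynomial in $m$ and $n$.
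\end{theorem}

The theorem follows from two lemmas, which are proved in Sections~\ref{sec:debias} and~\ref{sec:extra}.

\begin{lemma}[Debiasing]\label{lem:debias}
Let $\vec y_1,\dots,\vec y_m$, $m\ge2$, be i.i.d.\ vectors that satisfy $\|\vec y_i\|^2\le1/8$ and the kurtosis bound (A4), and let $S=\E[\vec y_1\vec y_1^\top]$. For all fixed unit vectors $\vec x,\vec x'$,
\[
\E\left|\vec x^\top\big(\hat R-(I+mS)^{-1}\big)\vec x'\right|=O(Hm^{-1/4}).
\]
\end{lemma}

\begin{lemma}[Extrapolation]\label{lem:extra}
For every integer $L\ge1$ and $\gamma\in(0,1]$, one can compute $c_0,\dots,c_L$ with $\sum_j|c_j|\le e^{6L}$ such that $\varphi(s)=\sum_{j=0}^L\frac{c_j}{1+js/L}$ satisfies $\varphi(0)=1$ and $0\le\varphi(s)\le4e^{-L\sqrt\gamma/2}$ for all $s\ge\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (A4) and Minkowski's inequality, $\E\|\vec d\|^4\le H(\tr\Sigma)^2$. So Step 1 sets a difference to zero with probability at most $1/(4H)$. By Cauchy--Schwarz, this event contributes at most half of $\E(\vec u\cdot\vec d)^2$, for any $\vec u$. Hence $\tilde{\vec d}$ has kurtosis at most $4H$, the matrix $\tilde\Sigma=\E[\tilde{\vec d}\tilde{\vec d}^\top]$ has the same nullspace as $\Sigma$, and its nonzero eigenvalues are at least $1/K$.

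For large $C$ we have $m_1\ge\sqrt n$ and $L\ge(\ln m_1)/96$. We claim that $L\sqrt\gamma\ge2\ln(4/\eta)$. If $\gamma<1$, this follows from the first term of $m_1$ and $L\ge(\ln n)/192$. If $\gamma=1$, it follows from the second term, because $\tau\le\eta$. Lemma~\ref{lem:extra} now shows that $P'=\varphi(m_1\tilde\Sigma/8)$ satisfies $P\preceq P'\preceq P+\eta I$. Applying Lemma~\ref{lem:debias} to each $\hat R_j$, we get for unit vectors $\vec x,\vec x'$,
\[
\E|\vec x^\top(\hat P-P')\vec x'|\le e^{6L}\cdot O(Hm_1^{-1/4})=O(Hm_1^{-1/8})\le\tau.
\]
So Theorem~\ref{thm:easy} applies. The sample size is as stated because $\ln(4/\eta)=O(\log(M/\epsilon))$ and $k\le1/\xi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:debias} --- Debiasing}\label{sec:debias}

We first analyze ideal weights that depend on $S$, and then show that $\hat{\vec s}$ is close to them. By polarization we may take $\vec x'=\vec x$.

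We begin with two facts that hold for every $\vec s\in[7/8,1]^m$. Let $q_i=\vec y_i^\top R_{-i}\vec y_i\in[0,1/8]$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
R_{-i}-R=\frac{R_{-i}\vec y_i\vec y_i^\top R_{-i}}{s_i+q_i},\qquad R_{-i}\vec y_i=\Big(1+\frac{q_i}{s_i}\Big)R\vec y_i.
\end{equation}
Since $\sum_i\vec y_i\vec y_i^\top\preceq R^{-1}-I$, $R-R^2\preceq I/4$ and $1+q_i/s_i\le8/7$, every vector $\vec u$ satisfies
\begin{equation}\label{eq:energy}
\sum_i(\vec u^\top R\vec y_i)^2\le\frac{\|\vec u\|^2}{4},\qquad \sum_i(\vec u^\top R_{-i}\vec y_i)^2\le\frac{\|\vec u\|^2}{3}.
\end{equation}

\begin{claim}\label{claim:contract}
$\Psi$ is $\frac12$-Lipschitz on $[7/8,1]^m$ in the Euclidean norm.
\end{claim}
\begin{proof}
The Jacobian has zero diagonal, and $|\partial\Psi_i/\partial s_j|=(\vec y_i^\top R_{-i}\vec y_j)^2/s_j^2$ for $j\ne i$. The first bound in~\eqref{eq:energy}, applied with $\vec u=\vec y_i$ to the family without $\vec y_i$, shows that its absolute row sums are less than $1/2$. The second, with $\vec u=\vec y_j$, shows the same for the columns. So its spectral norm is at most $1/2$.
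\end{proof}

Let $\bar R=(I+mS)^{-1}$, and define the \emph{ideal weights} $s_i^\circ=1-\vec y_i^\top\bar R\vec y_i$. From here on, $R$ and $R_{-i}$ are evaluated at $\vec s^\circ$. Each $s_i^\circ$ depends only on $\vec y_i$, so $R_{-i}$ is independent of $\vec y_i$. The next claim says that no single sample has much influence. Its proof, in Appendix~\ref{app:fourth}, is the only place in this lemma where the kurtosis is used.

\begin{claim}\label{claim:fourth}
For every fixed unit vector $\vec x$, $\E(\vec x^\top R_{-1}\vec y_1)^4=O(H/m^2)$.
\end{claim}

\begin{claim}\label{claim:ideal}
For every fixed unit vector $\vec x$, both $\E(\vec x^\top(R-\bar R)\vec x)^2$ and $\E(\vec x^\top(R_{-1}-\bar R)\vec x)^2$ are $O(H/m)$.
\end{claim}
\begin{proof}
Let $\alpha^2$ and $\alpha_-^2$ be the suprema of the two quantities over unit vectors. By~\eqref{eq:sm} and Claim~\ref{claim:fourth}, for fixed $\vec x,\vec x'$ of length at most one,
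\begin{equation}\label{eq:influence}
\E(\vec x^\top(R_{-1}-R)\vec x')^2=O(H/m^2).
\end{equation}
Thus $\alpha_-\le\alpha+O(\sqrt H/m)$, and the Efron--Stein inequality (Proposition~\ref{prop:es}) shows that $\vec x^\top R\vec x$ has variance $O(H/m)$.

For the bias, let $\Delta_i=\vec y_i^\top(R_{-i}-\bar R)\vec y_i$. Then $|\Delta_i|\le1/8$ and $\E[\Delta_i^2\mid\vec y_i]\le\alpha_-^2/64$. The weights were chosen so that $s_i^\circ+q_i=1+\Delta_i$, and so~\eqref{eq:sm} gives $R\vec y_i/s_i^\circ=R_{-i}\vec y_i/(1+\Delta_i)$. Substitute this in the identity $R-\bar R=R\,(mS-\sum_i\vec y_i\vec y_i^\top/s_i^\circ)\,\bar R$. Using the independence of $R_{-1}$ and $\vec y_1$, we obtain
\[
\E\,\vec x^\top(R-\bar R)\vec x=\E\,\vec x^\top(R-R_{-1})\,mS\bar R\vec x+m\,\E\left[(\vec x^\top R_{-1}\vec y_1)(\vec y_1^\top\bar R\vec x)\frac{\Delta_1}{1+\Delta_1}\right].
\]
The first term is $O(\sqrt H/m)$ by~\eqref{eq:influence}, since $\|mS\bar R\|\le1$. For the second, \eqref{eq:energy} and symmetry give $m\E(\vec x^\top R_{-1}\vec y_1)^2\le1/3$, and we also have $m\E(\vec y_1^\top\bar R\vec x)^2=\vec x^\top(\bar R-\bar R^2)\vec x\le1/4$. By Cauchy--Schwarz, the second term is at most $\frac87\cdot\frac1{\sqrt3}\cdot\frac12\cdot\frac{\alpha_-}{8}\le\frac{\alpha_-}{2}$ in absolute value. Adding the bias and the standard deviation, $\alpha\le\alpha/2+O(\sqrt{H/m})$.
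\end{proof}

It remains to compare $\hat R$ with $R$. Let $\vec s^*$ be the fixed point of $\Psi$. Since $\Psi_i(\vec s^\circ)-s_i^\circ=-\Delta_i$, Claim~\ref{claim:contract} gives $\|\vec s^*-\vec s^\circ\|^2\le4\sum_i\Delta_i^2$, and it also gives $\|\hat{\vec s}-\vec s^*\|\le1$. By Claim~\ref{claim:ideal}, $\E\|\hat{\vec s}-\vec s^\circ\|^2=O(H)$. Applying~\eqref{eq:energy} to $\hat R$,
\[
|\vec x^\top(\hat R-R)\vec x|=\Big|\sum_i\Big(\frac1{s_i^\circ}-\frac1{\hat s_i}\Big)(\vec x^\top\hat R\vec y_i)(\vec y_i^\top R\vec x)\Big|\le\|\hat{\vec s}-\vec s^\circ\|\cdot\max_i|\vec y_i^\top R\vec x|.
\]
By~\eqref{eq:sm} and Claim~\ref{claim:fourth}, the maximum has fourth moment $O(H/m)$. So the right side has expectation $O(H^{3/4}m^{-1/4})$. Together with Claim~\ref{claim:ideal}, this proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:extra} --- Extrapolation}\label{sec:extra}

We take a Chebyshev polynomial in a single resolvent and then spread out its poles. With $T_L$ the Chebyshev polynomial of degree $L$, let
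\[
q(y)=\frac{1+T_L\big(2(1+\gamma/3)y-1\big)}{1+T_L(1+2\gamma/3)},\qquad p(s)=(1+s/3)^L\,q\Big(\frac1{1+s/3}\Big),\qquad \varphi(s)=\frac{p(s)}{\prod_{j=1}^L(1+js/L)}.
\]
Then $p$ is a polynomial of degree at most $L$, so $\varphi$ has a partial fraction expansion of the required form. Also $\varphi(0)=q(1)=1$.

For $s\ge0$, H\"older's inequality and $L!\ge(L/3)^L$ give $\prod_j(1+js/L)\ge(1+s(L!)^{1/L}/L)^L\ge(1+s/3)^L$. For $s\ge\gamma$, the argument of $T_L$ in the numerator of $q$ lies in $[-1,1]$. Hence $0\le\varphi(s)\le2/T_L(1+2\gamma/3)$, and
\[
T_L(1+2\gamma/3)\ge\tfrac12\big(1+2\sqrt{\gamma/3}\big)^L\ge\tfrac12e^{L\sqrt\gamma/2}.
\]

The absolute values of the coefficients of $T_L$ sum to at most $3^L$, so those of $q$ sum to at most $12^L$. Thus $|p(-L/j)|\le(12L/j)^L$ for $j\in[L]$, and
\[
|c_j|=\frac{|p(-L/j)|}{\prod_{l\in[L]\setminus\{j\}}|1-l/j|}\le\frac{(12L)^L}{j!\,(L-j)!}\le(12e)^L\binom Lj.
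\]
Since $c_0=1-\sum_{j\ge1}c_j$, we get $\sum_j|c_j|\le1+2(24e)^L\le e^{6L}$. \qed

\section{A Matching Sample Complexity Lower Bound}\label{sec:lower}

We now show that no algorithm, efficient or not, can save more.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large, $2\le k\le n/2$, $\kappa\ge2$, $M\ge6$ and $\epsilon\le1/5$. Any algorithm that $(\epsilon,1/10)$-learns the classifier in all models that satisfy (A1)--(A4) with $\xi=1/(2k)$ and $H=4$ needs
\[
\Omega\left(n\cdot\min\left\{1,\ \kappa\,\frac{\log^2(M/\epsilon)}{\log^2n}\right\}\right)
\]
documents.
\end{theorem}

\noindent\textbf{The Construction:}~
Fix integers $L,N$ and a number $r\in(1,2]$, and let $\lambda=(r-1)^2/4$. For independent standard Gaussians $g_1,\dots,g_{2L+1}$, an \emph{open chain} is the vector with coordinates
\[
y_0=-r\sqrt{r-1}\;g_1,\qquad y_l=g_l-rg_{l+1}\quad(1\le l\le2L).
\]
A \emph{closed chain} is defined in the same way with $g_{2L+1}=0$. We call $y_0$ the \emph{head} of the chain, $y_1,\dots,y_L$ its \emph{middle}, and $y_{L+1},\dots,y_{2L}$ its \emph{tail}. The two covariance matrices are tridiagonal and differ only in their last entry. However, only the closed chain satisfies a linear relation, and this relation will be a topic direction.

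Take a closed chain $\vec y$ and an independent open chain $\vec y'$. In each of two cases, we build a Gaussian vector $\vec h\in\R^n$ from the following blocks of coordinates.
\begin{enumerate}
\item $k-1$ coordinates, with basis vectors $\vec f_1,\dots,\vec f_{k-1}$, are zero.
\item Two coordinates, with basis vectors $\vec e,\vec e'$, hold $(y_0,y_0')$ in \emph{Case 0} and $(y_0',-y_0)$ in \emph{Case 1}.
\item $2L$ coordinates hold the two tails.
\item $2L+N$ coordinates hold the two middles and $N$ further independent standard Gaussians, all rotated by a uniformly random orthogonal matrix $U$. This matrix is drawn once and is part of the unknown model.
\item The remaining coordinates are independent $\N(0,\lambda)$ variables.
\end{enumerate}

The first lemma below, proved in Appendix~\ref{app:chain}, describes the geometry of the chains. The second, proved in Section~\ref{sec:hide}, says that the rotation hides which head belongs to which tail.

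\begin{lemma}[Geometry]\label{lem:chain}
All eigenvalues of the covariance of an open chain are at least $\lambda$. The covariance of a closed chain has a one-dimensional nullspace, and its other eigenvalues are at least $\lambda$. Both matrices have norm at most $9$ and diagonal entries at most $5$. If $B=r^{2L}\ge2$, the nullspace is spanned by a unit vector $(u_0,\dots,u_{2L})$ with $u_0\ge1/(2B)$ and $\sum_{l>L}u_l^2\ge1/4$.
\end{lemma}

\begin{lemma}[Hiding]\label{lem:hide}
There is an integer constant $C_0$ such that the following holds for $L=\lfloor\log_2m\rfloor$, $N=C_0m$, and all $r\in(1,2]$. The joint laws of $m$ copies of $\vec h$, independent given $U$, in Case 0 and in Case 1 are at total variation distance $O(1/m)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor cn\min\{1,\kappa\ln^2(M/\epsilon)/\ln^2n\}\rfloor$ for a small constant $c>0$, and suppose that $m-1$ documents suffice. Note that $m\to\infty$ with $n$, uniformly in the other parameters. Take $L$ and $N$ from Lemma~\ref{lem:hide}, and set
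\[
\mu=5\epsilon,\qquad B=\min\{M/(3\mu),\,4^L\}\ge2,\qquad r=B^{1/(2L)}.
\]
Since $M/\epsilon\ge30$, we have $M/(3\mu)\ge(M/\epsilon)^{1/5}$. Hence $r-1\ge\frac{\ln B}{2L}\ge\min\{\ln2,\frac{\ln(M/\epsilon)}{10\log_2n}\}$. For small enough $c$, it follows that $N\le\kappa n\lambda/12$, and that the blocks of $\vec h$ fit in $n$ coordinates.

\emph{Differences.} By Lemma~\ref{lem:chain}, $\E\|\vec h\|^2\le t$, where $t=2N+n\lambda$. Gaussian concentration gives $\Pr[\|\vec h\|>2\sqrt t]\le e^{-t/18}\le e^{-N/9}$. Let $\vec d$ be $\vec h/\sqrt t$ conditioned on having length at most $2$. The conditioning changes the law of $m$ samples by $o(1)$ in total variation. By Cauchy--Schwarz, it changes the second and fourth moments of all linear forms by a uniform factor $1+o(1)$. So (A4) holds with $H=4$. Also (A3) holds with $\delta_0=2\lambda/(3t)$, because $\tr\Sigma\le1$ and $3t=6N+3n\lambda\le2\kappa n\lambda$.

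\emph{Topics.} Let $\vec u\in\R^n$ be the null vector of the closed chain, written in the coordinates of $\vec h$. Then $\vec u\cdot\vec d=0$. Moreover, $\vec u\cdot\vec e=u_0$ in Case 0 and $\vec u\cdot\vec e=0$ in Case 1. Set
\[
\vec v_1=\tfrac12(\vec f_1+\vec u),\qquad \vec v_2=\tfrac12(\vec f_1-\vec u),\qquad \vec v_i=\vec f_{i-1}\quad(3\le i\le k).
\]

\emph{Documents.} By Lemma~\ref{lem:chain}, there is a vector $\vec z$ supported on the tail of the closed chain with $\vec u\cdot\vec z=1$ and $\|\vec z\|\le2$. It depends neither on the case nor on $U$. A document is $(\vec c+\vec d/2,\ \vec c-\vec d/2)$, where the center $\vec c$ is independent of $\vec d$. With probability $1/2$, the center is uniform over the $k$ pure points $\vec f_1+\vec z,\ \vec f_1-\vec z,\ \vec f_2,\dots,\vec f_{k-1}$. Otherwise it is $\vec c_*=\vec f_1+(\mu/u_0)\vec e$. The weights of $\vec c_*$ on the first two topics are $(\frac{1+\mu}2,\frac{1-\mu}2)$ in Case 0 and $(\frac12,\frac12)$ in Case 1. Every paragraph has length at most $\max\{4,\,2+2B\mu\}\le M$. So (A1) and (A2) hold.

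\emph{The test.} The centers have the same known law in both cases. Given $m$ differences, we can therefore turn the first $m-1$ into documents, run the learner, and evaluate its classifier at $\vec c_*+\vec d_m/2$. We declare Case 0 if the largest predicted weight exceeds $1/2+\mu/4$. The answer is correct whenever the prediction is within $\epsilon$. Since $\vec c_*$ has probability $1/2$, this happens with probability at least $4/5$ in each case, which contradicts Lemma~\ref{lem:hide}.
\end{proof}

In these models the difference has a density on the orthogonal complement of the topic vectors, even conditioned on the topic weights. So they also satisfy the richness assumption of \citet[Section 3]{BH16} with its best possible parameter, $\zeta=1$. Combining our two bounds gives the main result.

\begin{corollary}\label{cor:main}
There is a constant $c>0$ such that the following holds for every fixed $H\ge4$ and all large $n$. For $2\le k\le n^c$, $\xi=1/(2k)$, $\kappa\ge2$, $M\ge6$ and $\epsilon\le1/5$, the sample complexity of $(\epsilon,1/10)$-learning the classifier under (A1)--(A4) is
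\[
\Theta\left(n\cdot\min\left\{1,\ \kappa\,\frac{\log^2(M/\epsilon)}{\log^2n}\right\}\right),
\]
and it is attained in polynomial time.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $M/\epsilon\le n^c$ and $c$ is small, the additive term in Theorem~\ref{thm:upper} is $O(\sqrt n)$. If $M/\epsilon>n^c$, the displayed expression is $\Theta(n)$. So it remains to see that $O(n)$ documents always suffice, which is the argument of \citet{BH16}. By (A3), (A4) and Cauchy--Schwarz, $\Pr[\vec u\cdot\vec d\ne0]\ge1/H$ for every nonzero $\vec u$ orthogonal to the topic vectors. Thus each document raises the rank of the differences with probability at least $1/H$, until the rank is $n-k$. By Markov's inequality, $20Hn$ documents determine $P$ with probability at least $19/20$. Now apply Theorem~\ref{thm:easy} with $\delta=1/20$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide} --- Hiding}\label{sec:hide}

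The idea is to rotate one head continuously into the other. Integration by parts moves the effect of this rotation along the chains, one link at a time. For $L$ steps the contributions of the two chains cancel exactly. What is left is an $L^{th}$ derivative of a Wishart density, and this is exponentially small in $L$.

Dividing both heads by the same known number, we may assume that $y_0=g_1$ and $y_0'=g_1'$. Let $J$ and $J'$ be the covariances of the chains after this change. They are tridiagonal, they agree in rows $0,\dots,L-1$, and their absolute row sums are at most $9$. Let $Y_l,Y_l'\in\R^m$ list the values of $y_l,y_l'$ in the $m$ samples, and let $T$ collect all the tails.

Blocks 1 and 5 carry no information. Block 4 of the samples is a matrix $UZ$ with $m$ columns. Since $U$ is uniformly random, the law of $UZ$ given $Z$ and the other blocks depends only on the Gram matrix
\[
\Gamma=Z^\top Z=W+\sum_{l=1}^L\big(Y_lY_l^\top+Y_l'Y_l'^\top\big).
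\]
Here $W$ is an $m\times m$ Wishart matrix with $N$ degrees of freedom, independent of the chains. It therefore suffices to compare $(Y_0,Y_0',T,\Gamma)$ with $(Y_0',-Y_0,T,\Gamma)$.

The density of $W$ is $p(W)\propto\det(W)^{\nu/2}e^{-\tr W/2}$ on positive definite matrices, where $\nu=N-m-1$. We take $C_0\ge9$. Then $\nu/2>L$, so the extension of $p$ by zero is $L$ times continuously differentiable, with integrable derivatives. For functions of a symmetric matrix $W$, let $\D$ be the symmetric matrix of commuting operators $\D_{ab}=(1+\delta_{ab})\,\partial/\partial W_{ab}$. It acts on vector-valued and matrix-valued functions by matrix multiplication, and $\D^j$ denotes its matrix power. Let $Q_j=(\D^jp)/p$, which is an $m\times m$ matrix function. The next claim is proved in Appendix~\ref{app:wishart}.

\begin{claim}\label{claim:wishart}
If $C_0$ is a large enough constant, then $\E\|Q_j(W)\|\le144^{-j}$ for all $m\ge2$ and $1\le j\le L$.
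\end{claim}

For a function $F$ of $(Y_0,Y_0',T,\Gamma)$, write $\nabla F$ and $\nabla'F$ for its gradients in the first and second arguments.

\begin{claim}\label{claim:swap}
Let $F$ be smooth with all derivatives bounded, and suppose $\|(\nabla F,\nabla'F)\|\le A$ everywhere. Then
\[
|\E F(Y_0,Y_0',T,\Gamma)-\E F(Y_0',-Y_0,T,\Gamma)|=O(Am^{-7/2}).
\]
\end{claim}
\begin{proof}
Let $F_\phi(Y_0,Y_0',T,\Gamma)=F(Y_0\cos\phi+Y_0'\sin\phi,\ -Y_0\sin\phi+Y_0'\cos\phi,\ T,\Gamma)$. This function satisfies the same gradient bound, the two expectations in the claim are $\E F_0$ and $\E F_{\pi/2}$, and
\begin{equation}\label{eq:rot}
\frac{d}{d\phi}\E F_\phi=\E[Y_0'\cdot\nabla F_\phi]-\E[Y_0\cdot\nabla'F_\phi].
\end{equation}
Let $\Phi$ be a smooth $\R^m$-valued function of $(Y_0,Y_0',T,\Gamma)$ with bounded derivatives. For $1\le l\le L$, the vector $Y_l$ enters $\Phi$ only through $\Gamma$, and by the chain rule the divergence of $\Phi$ in $Y_l$ is $Y_l\cdot\D\Phi$. So, for $0\le l\le L-1$, Gaussian integration by parts (Proposition~\ref{prop:stein}) gives
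\[
\E[Y_l\cdot\Phi]=J_{l0}\,\E[\nabla\cdot\Phi]+\sum_{l'=1}^{l+1}J_{ll'}\,\E[Y_{l'}\cdot\D\Phi].
\]
The index grows by at most one in each use of this identity. Starting from $l=0$, we can therefore apply it $L$ times, and we get
\begin{equation}\label{eq:expand}
\E[Y_0\cdot\Phi]=\sum_{j=0}^{L-1}\alpha_j\,\E[\nabla\cdot\D^j\Phi]+\sum_{l=1}^L\beta_l\,\E[Y_l\cdot\D^L\Phi],\qquad \sum_l|\beta_l|\le9^L.
\end{equation}
The coefficients depend only on rows $0,\dots,L-1$ of $J$. Hence the same expansion holds for the open chain, with $Y_l'$ and $\nabla'$ in place of $Y_l$ and $\nabla$.

Expand both terms of~\eqref{eq:rot} in this way. Since $\D^j$ is symmetric, $\nabla\cdot\D^j\nabla'F_\phi=\nabla'\cdot\D^j\nabla F_\phi$, and all terms with a coefficient $\alpha_j$ cancel. In each remaining term $\|\Phi\|\le A$, and we integrate by parts in $W$, which is independent of the chains:
\[
|\E[Y_l\cdot\D^L\Phi]|=|\E[Y_l^\top Q_L(W)\Phi]|\le A\cdot\E\|Y_l\|\cdot\E\|Q_L(W)\|\le A\sqrt{5m}\cdot144^{-L}.
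\]
The same bound holds for $Y_l'$. So~\eqref{eq:rot} is $O(A\sqrt m\cdot16^{-L})=O(Am^{-7/2})$, and we integrate over $\phi$.
\end{proof}

The last claim, proved in Appendix~\ref{app:smooth}, lets us pass to test functions with no gradient bound.

\begin{claim}\label{claim:smooth}
For $0<\sigma\le1$, adding independent $\N(\vec 0,\sigma^2I_m)$ vectors to $Y_0$ and $Y_0'$ changes the law of $(Y_0,Y_0',T,\Gamma)$ by $O(\sigma m)$ in total variation.
\end{claim}

The total variation distance is the supremum of the difference in expectations over smooth, compactly supported $F$ with values in $[0,1]$. Convolve such an $F$ with $\N(\vec 0,\sigma^2I_{2m})$ in its first two arguments. By Claim~\ref{claim:smooth}, this changes its expectation by $O(\sigma m)$ in either case. The resulting function satisfies Claim~\ref{claim:swap} with $A=1/\sigma$. Taking $\sigma=m^{-2}$ proves the lemma. \qed

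\section{Additional Results and Open Problems}\label{sec:more}

\subsection{Recovering the Topic Vectors}

The lower bound of \citet{BH16} is stated for recovering the $\vec v_i$. For that goal, it holds even under all of our assumptions.

\begin{theorem}\label{thm:vectors}
Let $2\le k\le n/2$, and consider the models that satisfy (A1)--(A4) with $\xi=1/k$, $M=3$, $\kappa=1$ and $H=3$. Finding every $\vec v_i$ within distance $1/5$, up to relabeling and with probability $2/3$, requires more than $(n-k)/8$ documents.
\end{theorem}
\begin{proof}
Set aside coordinate vectors $\vec f_1,\dots,\vec f_{k-1},\vec e$, and let $\vec u$ be a uniformly random unit vector in the other $n-k$ coordinates. Let $\vec v_1,\vec v_2=\frac12(\vec f_1\pm(\vec e+\vec u))$, and $\vec v_i=\vec f_{i-1}$ for $i\ge3$. A document is $\vec c\pm\vec d/2$. Its center is uniform over $\vec f_1\pm\vec e,\vec f_2,\dots,\vec f_{k-1}$, and $\vec d=\vec z-(\vec u\cdot\vec z)\vec e$ for an independent $\vec z$ that is uniform on the same sphere as $\vec u$. The matrix $(n-k)\Sigma$ has one eigenvalue equal to $2$ and $n-k-1$ equal to $1$. Every linear form in $\vec z$ has kurtosis at most $3$. So the assumptions hold.

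Let $\vec u'$ be the reflection of $\vec u$ in the span of $\vec z_1,\dots,\vec z_m$. Replacing $\vec u$ by $\vec u'$ preserves both the data and the joint law of $(\vec u,\vec z_1,\dots,\vec z_m)$. If $m\le(n-k)/8$, the projection of $\vec u$ on this span has expected squared length at most $1/8$. By Markov's inequality, $\|\vec u-\vec u'\|\ge1$ with probability at least $5/6$. On this event, $\vec v_1$ is at distance at least $1/2$ from every topic vector of the reflected model, so no output is correct for both models. The success probability is at most $\frac16+\frac12\cdot\frac56<\frac23$.
\end{proof}

\subsection{Short Samples Alone Are Not Enough}

Both assumptions on the differences are needed for a sublinear bound. For (A3), Theorem~\ref{thm:lower} already gives $\Omega(n)$ once $\kappa\ge\log^2n$. The next theorem, whose proof appears in Appendix~\ref{app:kurtosis}, treats (A4). Without it, a direction can receive its variance from documents that are too rare to be observed.

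\begin{theorem}\label{thm:kurtosis}
Let $2\le k\le n/2$, and consider the models that satisfy (A1)--(A3) with $\xi=1/(2k)$, $M=6$ and a suitable absolute constant $\kappa$. In these models, $(1/5,1/10)$-learning the classifier requires $\Omega(n)$ documents. This holds even if the difference is independent of the topic weights and has a density on the orthogonal complement of the topic vectors.
\end{theorem}

\subsection{Open Problems}

Our bounds match for constant $H$. We have not determined how the sample complexity depends on a growing $H$, or on $k$ beyond a small power of $n$. It would also be interesting to know whether the same saving is available when a fraction of the documents have inconsistent views, as in the noise models of \citet{BH16}.

\begin{thebibliography}{99}
\small
\bibitem[Arora et~al.(2012)]{AGKM12} Arora, S., Ge, R., Kannan, R., and Moitra, A. (2012). Computing a nonnegative matrix factorization --- provably. In \emph{STOC}.
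\bibitem[Blum and Haghtalab(2016)]{BH16} Blum, A. and Haghtalab, N. (2016). Generalized topic modeling. arXiv:1611.01259.
\bibitem[Blum and Mitchell(1998)]{BM98} Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. In \emph{COLT}.
\bibitem[Boucheron et~al.(2013)]{BLM13} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Chen and Dongarra(2005)]{CD05} Chen, Z. and Dongarra, J. (2005). Condition numbers of Gaussian random matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 27(3).
\bibitem[Derezi\'nski et~al.(2021)]{DLDM21} Derezi\'nski, M., Liao, Z., Dobriban, E., and Mahoney, M. (2021). Sparse sketches with small inversion bias. In \emph{COLT}.
\bibitem[Dicker(2014)]{Dic14} Dicker, L. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101(2).
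\bibitem[Halko et~al.(2011)]{HMT11} Halko, N., Martinsson, P.-G., and Tropp, J. (2011). Finding structure with randomness. \emph{SIAM Review}, 53(2).
\bibitem[Kong and Valiant(2018)]{KV18} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. In \emph{NeurIPS}. arXiv:1805.01626.
\bibitem[Nesterov(2004)]{Nes04} Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.
\bibitem[Niu et~al.(2025)]{NLLM25} Niu, C., Liao, Z., Ling, Z., and Mahoney, M. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.
\bibitem[Opper and Winther(2001)]{OW01} Opper, M. and Winther, O. (2001). Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Physical Review E}, 64(5).
\bibitem[Valiant and Valiant(2011)]{VV11} Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{STOC}.
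\bibitem[Vershynin(2010)]{Ver10} Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\bibitem[Wu and Yang(2019)]{WY19} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47(2).
\end{thebibliography}

\appendix

\section{Technical Probabilistic Lemmas}

\begin{prop}[{Efron--Stein; \citealp[Theorem 3.1]{BLM13}}]\label{prop:es}
Let $Z$ be a square integrable function of independent variables $X_1,\dots,X_m$, and let $Z_i$ be any square integrable function of the variables other than $X_i$. Then $\mathrm{Var}(Z)\le\sum_i\E(Z-Z_i)^2$.
\end{prop}

\begin{prop}[Gaussian integration by parts]\label{prop:stein}
Let $X$ be a centered Gaussian vector with a possibly singular covariance $J$. If $f$ is continuously differentiable and $f$ and $\nabla f$ have polynomial growth, then $\E[X_if(X)]=\sum_jJ_{ij}\,\E[\partial_jf(X)]$.
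\end{prop}

\begin{prop}[Gaussian singular values]\label{prop:sv}
Let $G$ be an $N\times m$ matrix of independent standard Gaussians, with $N\ge m\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For $t\ge0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt m+t$ of $\sqrt N$ \citep[Corollary 5.35]{Ver10}.
\item For $t\ge1$, the pseudoinverse satisfies $\Pr\big[\|G^+\|\ge t\,\frac{e\sqrt N}{N-m+1}\big]\le t^{-(N-m+1)}$ (\citealp{CD05}; see \citealp[Proposition A.3]{HMT11}).
\end{enumerate}
\end{prop}

\section{Omitted Proof from Section~\ref{sec:debias} --- Debiasing}

\subsection{Proof of Claim~\ref{claim:fourth}}\label{app:fourth}

Add one more independent sample $\vec y_0$, with its ideal weight $1-\vec y_0^\top\bar R\vec y_0$. Let $\tilde R$ be the resolvent of all $m+1$ samples, and let $\tilde R_{-ij}$ leave out samples $i$ and $j$. Thus $\tilde R_{-01}=R_{-1}$. By the kurtosis bound, independence and symmetry,
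\begin{align*}
\E(\vec x^\top R_{-1}\vec y_1)^4&\le H\,\E(\vec x^\top R_{-1}SR_{-1}\vec x)^2=H\,\E\big[(\vec x^\top\tilde R_{-01}\vec y_0)^2(\vec x^\top\tilde R_{-01}\vec y_1)^2\big]\\
&=\frac{H}{m(m+1)}\,\E\sum_{i\ne j}(\vec x^\top\tilde R_{-ij}\vec y_i)^2(\vec x^\top\tilde R_{-ij}\vec y_j)^2.
\end{align*}
We show that the sum is always $O(1)$. Let $b_i=\vec x^\top\tilde R\vec y_i$ and $c_{ij}=c_{ji}=\vec y_i^\top\tilde R_{-ij}\vec y_j$. By~\eqref{eq:energy}, $\sum_ib_i^2\le1$. By the second bound in~\eqref{eq:energy} for the family without $\vec y_i$, we have $\sum_{j\ne i}c_{ij}^2\le1$ for each $i$. The identity
\[
\tilde R_{-ij}=\tilde R+\tilde R\Big(\frac{\vec y_i\vec y_i^\top}{s_i^\circ}+\frac{\vec y_j\vec y_j^\top}{s_j^\circ}\Big)\tilde R_{-ij}
\]
gives $|\vec x^\top\tilde R_{-ij}\vec y_i|\le\frac87(|b_i|+|c_{ij}||b_j|)$. So the sum is at most a constant times
\[
\sum_{i\ne j}(b_i^2+c_{ij}^2b_j^2)(b_j^2+c_{ij}^2b_i^2)\le\sum_{i\ne j}\big(2b_i^2b_j^2+c_{ij}^2(b_i^4+b_j^4)\big)\le4.
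\]

\section{Omitted Proofs from Section~\ref{sec:lower} --- Lower Bound}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Both covariances have diagonal entries at most $1+r^2\le5$ and absolute row sums at most $(1+r)^2\le9$. The open chain equals $DF\vec g$, where $F=S-rI$, $S$ is the lower shift matrix, and $D$ multiplies coordinate $0$ by $\sqrt{r-1}$. From $F^{-1}=-\sum_{j\ge0}r^{-j-1}S^j$, we see that $\|F^{-1}\|\le1/(r-1)$ and that the first column of $F^{-1}$ has length at most $(r-1)^{-1/2}$. Hence $\|F^{-1}D^{-1}\|\le2/(r-1)$, so all singular values of $DF$ are at least $\sqrt\lambda$. The closed chain is obtained by deleting the last column of $DF$, which leaves $2L$ singular values that are all at least $\sqrt\lambda$.

In the closed chain, $\sum_{l=1}^{2L}r^ly_l$ telescopes to $rg_1=-y_0/\sqrt{r-1}$. So the null vector is proportional to $((r-1)^{-1/2},r,r^2,\dots,r^{2L})$, and
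\[
u_0^{-2}=1+(r-1)\sum_{l=1}^{2L}r^{2l}=1+\frac{r^2}{r+1}(B^2-1).
\]
Since $r^2/(r+1)\in[1/2,4/3]$ and $B\ge2$, this lies between $5/2$ and $4B^2$. The coordinates $u_1,\dots,u_{2L}$ increase, so $\sum_{l>L}u_l^2\ge(1-u_0^2)/2\ge1/4$.

\subsection{Proof of Claim~\ref{claim:wishart}}\label{app:wishart}

Let $X=\nu W^{-1}-I$, $V=I+X$, and $t_b=\tr(X^b)/m$, with $t_0=1$. Since $\D\ln p=X$, we have
\[
Q_0=I,\qquad Q_{j+1}=XQ_j+\D Q_j.
\]
We use two rules, both of which follow from $\D_{ab}W_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. A term $A\,dW\,A'$ in the differential of a matrix function $Q$ contributes $A^\top A'+\tr(A)A'$ to $\D Q$. A scalar function with differential $\tr(A\,dW)$, for symmetric $A$, is sent by $\D$ to $2A$. Since $dX=-V\,dW\,V/\nu$, for $a,b\ge1$ we get
\begin{equation}\label{eq:rules}
\D X^a=-\frac a\nu V^2X^{a-1}-\frac m\nu\sum_{i=0}^{a-1}(t_i+t_{i+1})VX^{a-1-i},\qquad \D t_b=-\frac{2b}{m\nu}V^2X^{b-1}.
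\end{equation}
Call $X^a\prod_it_{b_i}$ a \emph{monomial} of degree $a+\sum_ib_i$. By~\eqref{eq:rules} and the product rule, $Q_j$ is a linear combination of monomials of degree at most $j$.

Let $\omega=\sqrt{m/\nu}\le1/2$. Give the monomial above the \emph{weight} $(2\omega)^a\,\omega^{\sum_ib_i}$. The weight of a formal linear combination is the sum of the weights of its monomials, each multiplied by the absolute value of its coefficient. Multiplication by $V$ at most doubles a weight. Now apply $Q\mapsto XQ+\D Q$ to a monomial of degree at most $L$, and recall that $2^L\le m$. Relative to the weight of that monomial, the resulting terms have the following weights.
\begin{itemize}
\item Multiplication by $X$ contributes $2\omega$.
\item The first term of $\D X^a$ contributes at most $\frac a\nu\cdot\frac4{2\omega}=\frac{2a\omega}{m}\le2\omega$.
\item The sum in $\D X^a$ contributes at most $\omega^2\sum_{i\ge0}2\omega^i\cdot2\cdot(2\omega)^{-1-i}=4\omega$.
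\item The derivatives of the traces contribute at most $\sum_i\frac{2b_i}{m\nu}\cdot\frac{4(2\omega)^{b_i-1}}{\omega^{b_i}}\le\frac{4\omega L2^L}{m^2}\le4\omega$.
\end{itemize}
So $Q_j$ has weight at most $(12\omega)^j$ for $j\le L$. A monomial of degree $i\le j$ has norm at most $\|X\|^i$ and weight at least $\omega^i$. Therefore
\[
\|Q_j\|\le(12\omega)^j\max\{1,\|X\|/\omega\}^j\le12^j(\omega+\|X\|)^j.
\]

Finally, $\|X\|\le\|W^{-1}\|\,\|W-\nu I\|$, where $W=G^\top G$ with $G$ as in Proposition~\ref{prop:sv}. Since $j\le m$, part (a) gives $(\E\|W-\nu I\|^{2j})^{1/(2j)}=O(\sqrt{mN})$. Since $N-m+1\ge8j$, part (b) gives $(\E\|W^{-1}\|^{2j})^{1/(2j)}=O(1/N)$. By Cauchy--Schwarz, $(\E\|X\|^j)^{1/j}=O(\omega)$. Thus $\E\|Q_j\|\le(C\omega)^j$ for an absolute constant $C$. As $\omega\le(C_0-2)^{-1/2}$, the claim holds for large $C_0$.

\subsection{Proof of Claim~\ref{claim:smooth}}\label{app:smooth}

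Let $G_l\in\R^m$ list the values of $g_l$ in the samples. The vector $G_1$ enters only through $Y_0=G_1$ and $Y_1=G_1-rG_2$, and likewise for the open chain. Let $\sigma\vec z$ and $\sigma\vec z'$ be the added noise.

First replace $G_1$ and $G_1'$ by $G_1+\sigma\vec z$ and $G_1'+\sigma\vec z'$ everywhere. This changes the variance of $2m$ independent Gaussians from $1$ to $1+\sigma^2$, which by Pinsker's inequality costs $O(\sigma^2\sqrt m)$ in total variation. The result is $(Y_0+\sigma\vec z,\ Y_0'+\sigma\vec z',\ T,\ \Gamma+E)$, where $E$ is the sum of $\sigma(Y_1\vec z^\top+\vec zY_1^\top)+\sigma^2\vec z\vec z^\top$ and its primed version. Its nuclear norm satisfies $\E\|E\|_*=O(\sigma m)$.

It remains to remove $E$. Condition on everything except $W$. The total variation distance between $W+E$ and $W$ is at most
\[
\frac14\int|\tr(E\,\D p)|\,dW\le\|E\|_*\cdot\E\|Q_1(W)\|\le\|E\|_*.
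\]
Taking expectations proves the claim.

\section{Proof of Theorem~\ref{thm:kurtosis} --- Unbounded Kurtosis}\label{app:kurtosis}

Start from the two models in the proof of Theorem~\ref{thm:lower}, with $m=\lfloor cn\rfloor$, $r=2$ and $\mu=1$. Then $\lambda=1/4$ and $t=\Theta(n)$, so the nonzero eigenvalues of $\Sigma$ lie in $[c_1/n,c_2/n]$ for absolute constants $c_1,c_2>0$. The center $\vec c_*=\vec f_1+\vec e/u_0$ is now too long. To shorten it, apply to all paragraphs the known map $\Lambda$ that multiplies the coordinates $\vec e$ and $\vec e'$ by $u_0$, and replace $\vec u$ by $\vec u'=\Lambda^{-1}\vec u$ in the topic vectors. This preserves all topic weights and turns $\vec c_*$ into $\vec f_1+\vec e$. Since $\|\vec u'\|^2\le2$, we still have $\|\vec v_i\|\le1$.

Next we restore (A3). Let $\Pi$ be the plane of vectors in $\spn\{\vec e,\vec e',\vec u\}$ that are orthogonal to $\vec u'$. Independently with probability $1/n$, add a uniformly random unit vector of $\Pi$ to the difference $\Lambda\vec d$. The new difference is orthogonal to the topic vectors, has a density on their orthogonal complement, and is independent of the center. Paragraphs have length at most $\sqrt5+3/2<6$, and the new second moment matrix $\Sigma'$ has trace at most $2$.

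Any $\vec y$ orthogonal to the topic vectors can be written as $\vec y_1+\vec y_2$, where $\vec y_2\in\Pi$ and $\vec y_1$ is orthogonal to $\vec e,\vec e',\vec u$ and all $\vec f_i$. Then $\Lambda\vec y_1=\vec y_1$ lies in the range of $\Sigma$, and
\[
n\,\vec y^\top\Sigma'\vec y=n\|\Sigma^{1/2}\Lambda\vec y\|^2+\tfrac12\|\vec y_2\|^2\ge\big(\sqrt{c_1}\|\vec y_1\|-\sqrt{c_2}\|\vec y_2\|\big)_+^2+\tfrac12\|\vec y_2\|^2=\Omega(\|\vec y\|^2).
\]
So (A3) holds with an absolute constant $\kappa$.

With probability at least $1-c$, none of $m$ differences contains an added vector. By Lemma~\ref{lem:hide}, the two cases are therefore at total variation distance at most $2c+o(1)$. For small $c$, the test from the proof of Theorem~\ref{thm:lower} shows that $m-1$ documents cannot suffice.

\end{document}
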